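# The Whole Spectrum of a Laplace Kernel Matrix in Near-Linear Time Using Random Binning Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral clustering and kernel PCA are governed by the eigenvalues of a dense $N\times N$ kernel matrix. In high dimension, published algorithms need time $N^{1+\Omega(1)}$ to approximate even the largest one. We show that for the Laplace kernel, in the $\ell_1$ or the $\ell_2$ norm, all $N$ eigenvalues can be estimated in time $Nd\cdot\mathrm{poly}(\log N/\varepsilon)$. The $j$-th estimate is accurate to $\varepsilon\lambda_1$ in value and to $\varepsilon\sqrt j$ in index. The data, the dimension $d$, the bandwidth and a diagonal weighting are arbitrary.

The algorithm uses Random Binning features (RB) and hashes the average point into only polylogarithmically many grids. It rests on a three-point collision identity, which implies that bins of weight about $b$ contribute a matrix of rank about $N/b^2$. As a consequence, once the weights are given, the optimal spectral clustering objective can be estimated for every number of clusters at once, and any proposed embedding can be certified against it, in near-linear time.

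## 1 Introduction

Spectral clustering (SC) [3] reads the structure of a dataset from the spectrum of its similarity matrix. The large eigenvalues count the clusters, a gap shows that the clusters are well defined, and the sum of the first $K$ eigenvalues is the optimum of the clustering objective. For $N$ points in $\mathbb R^d$, forming the matrix costs $N^2d$ operations, and each step of an eigensolver costs another $N^2$.

Wu, Chen, Yen, Xu, Xia and Aggarwal [1] attack both costs by replacing the matrix with the collision counts of $R$ random grids [2]. Their method is linear in $N$ if $R$ need not grow with $N$, a question they examine experimentally. Their convergence bound concerns an objective averaged over the $N$ points and does not control individual eigenvalues. We ask whether a near-linear amount of binning determines the spectrum of the exact matrix on every dataset.

One family of methods samples landmarks or submatrices. Nyström approximation [4, 5] is fast when the effective rank is small, but at small bandwidths that rank can be of order $N$. Submatrix sampling gives all eigenvalues with error $\varepsilon N$ [6], or with error $\varepsilon$ times the Frobenius norm [7]. The Frobenius norm can be $\sqrt N$ times the largest eigenvalue.

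A second family uses kernel density estimation (KDE) [8, 9, 10, 11]. It yields the top eigenpair [12, 13], the distribution of the Laplacian eigenvalues in earth mover's distance [14], and cluster-preserving sparse graphs [15]. These algorithms pay a polynomial price for each density query. For the top eigenvalue the resulting time is $dN^{1+p+o(1)}$, where $p=0.1$ for $e^{-\|x-y\|_2}$ and $p$ is a larger constant for $e^{-\|x-y\|_1}$. Their top-eigenvalue analysis also relies on nonnegative vectors, whereas the other eigenvalues depend on cancellation.

We remove the polynomial overhead for the whole spectrum. Our contributions are as follows.

1. For any weighted Laplace kernel matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$, we compute in time $Nd\cdot\mathrm{poly}(\log N/\varepsilon)$ numbers $\hat\lambda_j$ such that
$$\lambda_{j+\lfloor\varepsilon\sqrt j\rfloor}-\varepsilon\lambda_1\ \le\ \hat\lambda_j\ \le\ \lambda_{j-\lfloor\varepsilon\sqrt j\rfloor}+\varepsilon\lambda_1\qquad(1\le j\le N).\tag{1}$$
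Here $\lambda_j=0$ for $j>N$. There is no index error for $j<\varepsilon^{-2}$. For fixed $\varepsilon$, the time is the input size up to logarithmic factors (Theorem 4).

2. We prove a structure theorem for RB. The kernel matrix is close to a sum of logarithmically many positive semidefinite pieces, and the pieces whose features are expensive to compute have correspondingly short features (Theorem 1).

3. We count eigenvalues from very sparse, unbiased matrix-vector products. The noise in one product may be polynomially larger than the signal (Theorems 2 and 3).

4. We estimate the optimal SC objective for all $K$ at once, and the suboptimality of any given embedding (Section 5).

The algorithm returns eigenvalues, not eigenvectors. The weights are part of its input, so for the normalized Laplacian approximate degrees must be supplied. The Gaussian kernel is not covered.

Several tools come from earlier work. Triple collisions govern the variance of hashing-based estimators [8], and subsampled hash tables appear in [9, 10]. We use repeated halving as in [16], sketched row norms as in [17], and sparsified iterates as in [18]. Polynomial filters with stochastic traces are the standard way to count eigenvalues of explicit matrices [19]. That eigenvalues can survive sampling too sparse for norm approximation is known in matrix completion [20]. Identity (5) below is a finite-dimensional form of the Birman–Solomyak formula [21].

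## 2 Spectral Clustering and Random Binning

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. We assume $N\ge2$ and $0<\varepsilon\le1/2$. The notation $\tilde O$ hides a fixed polynomial in $\log N$ and $1/\varepsilon$. Real arithmetic, rounding, elementary functions and draws from standard distributions have unit cost.

### 2.1 Spectral Clustering

Given points $x_1,\dots,x_N\in\mathbb R^d$ and weights $w_i>0$, put
$$W_{ij}=e^{-\|x_i-x_j\|_1},\qquad A_{ij}=\sqrt{w_iw_j}\,W_{ij}.$$
The bandwidth is absorbed into the points. The matrix $A$ is positive semidefinite, and
$$\max_{U\in\mathbb R^{N\times K},\ U^TU=I}\operatorname{tr}(U^TAU)=\lambda_1+\dots+\lambda_K.\tag{2}$$
With $w_i=1$, this is uncentered kernel PCA, or the relaxation of kernel $K$-means. With $w_i=1/\sum_jW_{ij}$, the matrix $I-A$ is the normalized Laplacian, $\lambda_1=1$, and (2) is equivalent to the SC problem of [1].

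### 2.2 Random Binning Features

A random grid [2] is drawn independently in each coordinate. Its width $\omega$ has density $\omega e^{-\omega}$, and its shift is uniform in $[0,\omega)$. We identify a bin with the set of data points it contains.

A set of real numbers with range $r$ lies in one interval of the grid with probability
$$\int_r^\infty(1-r/\omega)\,\omega e^{-\omega}\,d\omega=e^{-r}.$$
The range of three numbers is half the sum of their pairwise distances. Multiplying over coordinates gives
$$\Pr[i,j\text{ share a bin}]=W_{ij},\qquad \Pr[i,j,k\text{ share a bin}]=\sqrt{W_{ij}W_{ik}W_{jk}}.\tag{3}$$

Averaging a few grids does not preserve the spectrum. For $x_i=\frac12(\ln N)e_i$ we have $\|W\|<2$. Yet each point falls in the bin of the origin independently with probability $N^{-1/2}$. That bin holds about $\sqrt N$ points, so the average of $R$ collision matrices typically has norm $\Omega(\sqrt N/R)$. We therefore treat bins of different sizes separately.

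## 3 Scalable Spectrum Estimation Using RB Features

Until Theorem 4 we assume $\|A\|\le1$, which implies $w_i\le1$. Fix a small absolute constant $c$ and then a large absolute constant $C$. Set
$$\delta=c\Big(\frac{\varepsilon}{\log_2N}\Big)^4,\quad \Lambda=\Big\lceil C\ln\frac N\varepsilon\Big\rceil,\quad L=\Big\lceil\log_2\frac N\delta\Big\rceil,\quad T=\lceil\log_2N\rceil+5,\quad M=\frac{17}{\delta^2},$$
$$h=\frac{\varepsilon}{\lceil\log_2N\rceil},\qquad J=\Big\lceil\frac{\Lambda}{h^2}\Big\rceil,\qquad \nu=\frac1{5J},\qquad \Gamma=\Big\lceil\frac{10(L+1)M^2}{\nu}\Big\rceil.$$
These parameters and their reciprocals are all $\tilde O(1)$.

### 3.1 Multilevel graph construction

**Levels.** With each grid, give every point an independent exponential clock of rate $w_i$. The first clock $\tau(B)$ in a bin $B$ is exponential with rate $w(B)=\sum_{i\in B}w_i$. The bin has *level* $0$ if $\tau(B)>1/2$, and level $\ell\ge1$ if $2^{-\ell-1}<\tau(B)\le2^{-\ell}$. Let $s_B\in\mathbb R^N$ have entries $\sqrt{w_i}\,\mathbf 1[i\in B]$, and define
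$$X_\ell=\sum_{B\text{ of level }\ell}s_Bs_B^T,\qquad A_\ell=\mathbb EX_\ell.$$
By (3), $\sum_{\ell\ge0}A_\ell=A$.

**Features.** Fix a level $\ell\le L$ and write $b=2^\ell$, so that $b\le2N/\delta$. Draw $R=b\lceil\Lambda^2/\delta^2\rceil$ independent grids with clocks. Let $Z$ have one column $s_B/\sqrt R$ for every level-$\ell$ bin of these grids, and let $z_i^T$ be its $i$-th row. Let $\hat\pi_i$ be the fraction of grids in which the bin of $i$ has level $\ell$, and set
$$a_i=\tfrac12\big(\sqrt{w_i}\,\hat\pi_i+1/b\big).$$

We never form $Z$. In each grid we hash and store only the *pilots*, the points whose clock is at most $1/b$. They determine whether a bin has level $\ell$. A point is a pilot with probability at most $1/b$, so the pilots can be drawn by geometric skipping and thinning in expected time $O(1+N/b)$ per grid. This supports two operations.

- **Reading** $i$ computes $z_i$ and $a_i$ by hashing $x_i$ into all $R$ grids. It takes time $\tilde O(bd)$.
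- **Probing** $i$ succeeds with probability exactly $a_i$ and takes time $\tilde O(d)$. With probability $1/2$, it succeeds according to a coin of bias $1/b$. Otherwise it hashes $x_i$ into one of the $R$ grids at random, and succeeds with probability $\sqrt{w_i}$ if the bin has level $\ell$.

**Shortening the features.** We remove the directions in which $Z$ is small. For this we use the polynomial
$$\varphi(x)=\Pr\big[\mathrm{Bin}(m,x/2)\ge4\delta m\big],\qquad m=\lceil\Lambda/\delta\rceil.$$
It maps $[0,2]$ into $[0,1]$ and has $\varphi(0)=0$. By Chernoff bounds,
$$\varphi\le e^{-\Lambda/2}\ \text{ on }[0,4\delta],\qquad \varphi\ge1-\delta\ \text{ on }[16\delta,2].\tag{4}$$

> **Algorithm 1: Features of level $\ell$**
>
> Draw the grids and pilots. Put $S_1=\{1,\dots,N\}$. For $t=1,\dots,T$:
>
> 1. Probe each point $\Gamma_0=\lceil\Lambda/\delta^2\rceil$ times. Let $n_i$ count the successes, and read the points with $n_i>0$.
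> 2. Define $G_t=\sum_{i\in S_t}\frac{n_i}{\Gamma_0a_i}z_iz_i^T$ and $\Pi_t=\varphi(G_t)$. Store only the sampled rows.
> 3. Compute $\Omega_t\Pi_t$, where $\Omega_t$ has $\Lambda$ rows of independent $\mathcal N(0,1/\Lambda)$ entries.
> 4. Define $S_{t+1}=\{i\in S_t:\|\Omega_t\Pi_tz_i\|^2>132\,\delta^{-4}a_i^2\}$. For $i\in S_t\setminus S_{t+1}$, define $y_i=\Pi_tz_i$.

Membership in $S_t$ is evaluated only when a point is read. Let $Y_\ell$ be the implicit matrix with rows $y_i^T$, and put
$$H_\ell=Y_\ell Y_\ell^T,\qquad \tilde A=\sum_{\ell=0}^LH_\ell,\qquad H_{\ell,s}=\sum_{k<\ell}H_k+sH_\ell\quad(0\le s\le1).$$

### 3.2 Eigenvalue counting using sampled products

> **Algorithm 2: $\mathrm{Mult}_{\ell,s}(v)$**
>
> For each $k\le\ell$, using the features and probes of level $k$:
>
> 1. Run $\Gamma$ trials for each point $i$. A trial succeeds if a probe succeeds or an independent coin of bias $\min(1,v_i^2)$ shows heads. Its success probability is $p_i=1-(1-a_i)(1-\min(1,v_i^2))$. Let $\xi_i'$ be the number of successes divided by $\Gamma p_i$.
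> 2. Run $\Gamma$ fresh probes for each $i$. Let $\xi_i$ be the number of successes divided by $\Gamma a_i$.
> 3. Compute $\mathrm{diag}(\xi)\,Y_kY_k^T\,\mathrm{diag}(\xi')\,v$, reading only the points that had a success.
>
> Return the sum of these vectors, with the term $k=\ell$ multiplied by $s$.

For a threshold $\theta\in[h,1]$, define
$$\psi(x)=1-\frac{(x-\theta)^2}{4},\qquad \gamma=\int_0^2\psi^{2J},\qquad \Phi(x)=\frac1\gamma\int_0^x\psi^{2J}.$$
The polynomial $\Phi$ approximates a step at $\theta$. Since $\Phi(0)=0$, differentiating $\operatorname{tr}\Phi(H_{\ell,s})$ in $s$ gives
$$\operatorname{tr}\Phi(\tilde A)=\frac1\gamma\sum_{\ell=0}^L\int_0^1\big\|\psi(H_{\ell,s})^JY_\ell\big\|_F^2\,ds.\tag{5}$$
The integrand is a polynomial in $s$ of degree at most $4J$. The Clenshaw–Curtis rule with $4J+1$ nodes integrates it exactly, with positive weights $\omega_s$ that sum to one [24].

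> **Algorithm 3: Counting eigenvalues above $\theta$**
>
> For each level $\ell$ and quadrature node $s$:
>
> 1. Draw $g\sim\mathcal N(0,I/\Lambda)$.
> 2. Set $v=\mathrm{diag}(\xi)Y_\ell g$, with $\xi$ drawn as in step 2 of Algorithm 2.
> 3. Repeat $J$ times: $u\leftarrow\mathrm{Mult}_{\ell,s}(v)-\theta v$, then $v\leftarrow v-\frac14\big(\mathrm{Mult}_{\ell,s}(u)-\theta u\big)$.
> 4. Repeat steps 2 and 3 with the same $g$ and fresh samples to obtain $v'$. Put $Q_{\ell,s}=\langle v,v'\rangle$.
>
> Return $(\Lambda/\gamma)\sum_{\ell,s}\omega_sQ_{\ell,s}$.

**Computation analysis.** A read at level $\ell$ costs about $b$ hashes, so we can afford about $N/b$ reads. The probes trigger about $\sum_ia_i=O(N/b)$ of them, and the coins in Algorithm 2 trigger about $\|v\|^2$ more. The matrix $H_\ell$ has effective rank $\tilde O(N/b^2)$, and sampling at rate $1/b$ inflates squared norms by about $b$. This suggests $\mathbb E\|v\|^2=\tilde O(N/b)$, which is exactly what we can afford. The $\ell$-th term of (5) uses no level above $\ell$, so no more expensive read occurs. The next section proves these bounds.

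## 4 Theoretical Analysis

Our goal is (1). We first show that the features $Y_\ell$ are accurate and short, and then that short features allow eigenvalue counting.

"With high probability" means with failure probability $\mathrm{poly}(N/\varepsilon)\,e^{-\Omega(\Lambda)}$. For large $C$, a union bound covers all such events.

We use the following form of the matrix Bernstein inequality [22]. Let independent positive semidefinite matrices of dimension at most $N$ each have norm at most $\beta$, and let their sum $X$ satisfy $\|\mathbb EX\|\le2$. Then
$$\Pr\big[\|X-\mathbb EX\|>\delta\big]\le2Ne^{-\delta^2/(6\beta)}.\tag{6}$$
We also use that $|P_{ij}|\le P'_{ij}$ for all $i,j$ implies $\|P\|\le\|P'\|$.

For a fixed level $\ell$, let $\pi_i$ be the probability that the bin of $i$ has level $\ell$.

**Lemma 1.** *We have $\|A-\sum_{\ell\le L}A_\ell\|\le\delta$. At each level, with high probability,*
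$$\|ZZ^T-A_\ell\|\le\delta,\qquad \sqrt{w_i}\,\pi_i\le4a_i\ \text{ for all }i,\qquad \|a\|\le2\sqrt N/b.$$
*Moreover, $1/(2b)\le a_i\le1$ and $\|z_i\|^2\le2a_i$.*

*Proof.* Given the grid, a bin has level above $L$ with probability at most $w(B)2^{-L}\le\delta$. So the omitted levels are entrywise at most $\delta A$.

A bin has level $\ell$ with probability at most $e^{-w(B)/(2b)}$. Delete from $X_\ell$ the bins with $w(B)>2b\Lambda$. This changes its mean by at most $e^{-\Lambda}$ in norm, and with high probability it changes none of the $R$ samples. Bins of one grid are disjoint, so the truncated matrix has norm at most $2b\Lambda$. Applying (6) with deviation $\delta/2$ and $\beta=2b\Lambda/R\le2\delta^2/\Lambda$ gives the first bound.

For $\ell\ge1$ we have $\pi_i\le b^{-1}\sum_jW_{ij}w_j$. Hence $\sqrt{w_i}\,\pi_i\le(A\sqrt w)_i/b$, and
$$\sum_iw_i\pi_i^2\le N/b^2.$$
This last inequality is trivial for $\ell=0$. Since $R\ge b\Lambda$, Chernoff bounds give $\pi_i\le2\hat\pi_i+1/b$ and $\hat\pi_i\le2\pi_i+1/b$ for all $i$. Therefore $\sqrt{w_i}\,\pi_i\le4a_i$ and $a_i\le\sqrt{w_i}\,\pi_i+1/b$, which gives the bound on $\|a\|$. The final claims follow from the definition of $a_i$ and from $\|z_i\|^2=w_i\hat\pi_i$. ∎

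Positive semidefiniteness alone bounds the norm of row $i$ of $A_\ell$ by $\sqrt{w_i\pi_i}$. The next lemma replaces $\sqrt{\pi_i}$ by $\pi_i$, and the near-linear running time depends on this gain.

**Lemma 2.** *There is a symmetric matrix $F$ with $\|A_\ell-F\|\le\delta$ and $\|Fe_i\|\le\sqrt{w_i}\,\pi_i/\delta$ for all $i$.*

*Proof.* Let $q_{ij}$ be the probability that $i$ and $j$ share a bin of level $\ell$, so that $(A_\ell)_{ij}=\sqrt{w_iw_j}\,q_{ij}$. Let $F$ keep the entries with $q_{ij}\ge\delta W_{ij}$. The remainder is entrywise at most $\delta A$.

Fix $i$ and write $q_j=q_{ij}$. All sums below run over the indices kept in row $i$. Put
$$\mu^2=\sum_jw_jq_j^2,\qquad \chi=\sum_jw_jq_j\,\mathbf 1[j\text{ shares the bin of }i].$$
The expectation of $\chi\cdot\mathbf 1[\text{the bin of }i\text{ has level }\ell]$ is $\mu^2$. By Cauchy–Schwarz, $\mu^4\le\pi_i\,\mathbb E\chi^2$.

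By (3), the bound $W_{ij}\le q_j/\delta$, and Cauchy–Schwarz again,
$$\mathbb E\chi^2\le\frac1\delta\sum_{j,k}w_jw_k(q_jq_k)^{3/2}W_{jk}^{1/2}\le\frac1\delta\Big(\sum_{j,k}w_jw_kq_j^2q_k^2\Big)^{1/2}\Big(\sum_{j,k}w_jw_kq_jq_kW_{jk}\Big)^{1/2}.$$
The first sum on the right equals $\mu^4$. The second is the quadratic form of $A$ at a vector of norm $\mu$, so it is at most $\mu^2$. Thus $\mu^4\le\pi_i\mu^3/\delta$. The claim follows because $\|Fe_i\|=\sqrt{w_i}\,\mu$. ∎

**Theorem 1.** *With high probability, Algorithm 1 takes time $\tilde O(Nd)$ over all levels, and the following hold.*

*(a) $\|\tilde A-A\|\le\varepsilon$. In particular, $0\preceq H_{\ell,s}\preceq\tilde A\preceq2I$ and $\|Y_\ell\|^2\le2$.*

*(b) At each level, $\|y_i\|\le Ma_i$ for every $i$.*

*(c) The matrix $Y_\ell$ is supported on $\tilde O(N)$ known columns. For any set $S$ of rows, multiplying by that submatrix or its transpose takes time $\tilde O(d(N+b|S|))$.*

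*Proof.* Fix a level and a round in which $S=S_t$ is nonempty. Write $Z_S$ and $a_S$ for the restrictions to $S$. Each probe contributes to $G_t$ a matrix of norm at most $\|z_i\|^2/(\Gamma_0a_i)\le2/\Gamma_0$. Applying (6) in the span of the rows gives
$$\|G_t-Z_S^TZ_S\|\le\delta.$$
In particular, the spectrum of $G_t$ lies in $[0,2]$.

By Lemmas 1 and 2, $Z_SZ_S^T$ is within $2\delta$ of a symmetric matrix whose squared Frobenius norm is at most $16\delta^{-2}\|a_S\|^2$. By Weyl's inequality, $G_t$ has at most $16\delta^{-4}\|a_S\|^2$ eigenvalues above $4\delta$. Its rank is at most $N$, so (4) gives
$$\sum_{i\in S}\|\Pi_tz_i\|^2\le2\operatorname{tr}\Pi_t^2\le32\delta^{-4}\|a_S\|^2+2Ne^{-\Lambda}\le33\delta^{-4}\|a_S\|^2.\tag{7}$$
The last step uses $\|a_S\|\ge1/(2b)\ge\delta/(4N)$.

By the Johnson–Lindenstrauss lemma, $\Omega_t$ preserves all the numbers $\|\Pi_tz_i\|^2$ within a factor of two with high probability. Every $i\in S_{t+1}$ then has $\|\Pi_tz_i\|^2>66\delta^{-4}a_i^2$. By (7),
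$$\|a_{S_{t+1}}\|^2\le\tfrac12\|a_{S_t}\|^2.$$
This quantity starts at no more than $4N/b^2$, and it is at least $1/(4b^2)$ for a nonempty set. Hence $S_{T+1}$ is empty. A point that leaves in round $t$ has $\|y_i\|^2\le264\,\delta^{-4}a_i^2$, which proves (b).

For (a), property (4) gives
$$\|Z_{S_t}(I-\Pi_t)\|^2\le\delta+\max_{0\le x\le2}x(1-\varphi(x))^2\le17\delta.$$
The matrix $Z-Y_\ell$ consists of at most $T$ blocks of rows, each a submatrix of some $Z_{S_t}(I-\Pi_t)$. So $\|Z-Y_\ell\|^2\le17T\delta$. Together with Lemma 1, this gives $\|\tilde A-A\|=O(L\sqrt{T\delta})$, which is at most $\varepsilon$ when $c$ is small.

It remains to bound the cost. With high probability each level has $\tilde O(N)$ pilots in total. Since $\sum_ia_i\le2N/b$, each round reads $\tilde O(1+N/b)$ rows. These rows have $\tilde O(N)$ nonzero entries, so a product with $G_t$ or $\Pi_t$ takes time $\tilde O(N)$. Because $\varphi(0)=0$, the matrix $\Pi_t$ vanishes outside the columns met by these rows, and $\Omega_t$ is needed only there.

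After a point is read, the stored matrices $\Omega_t\Pi_t$ give the round in which it leaves in time $\tilde O(bd)$. To multiply by a set of rows, group them by that round and apply each $\Pi_t$ once. This proves (c). ∎

From now on the features are fixed and satisfy Lemma 1 and Theorem 1. The noise in Algorithm 2 depends on its input through only a few linear forms.

**Definition 1.** A positive semidefinite matrix $\Sigma$ *controls* a random vector $v$ if, for all $i$ and $k$,
$$\mathbb Ev_i^2\le\Sigma_{ii},\qquad \mathbb E(H_kv)_i^2\le(H_k\Sigma H_k)_{ii}.$$

**Theorem 2.** *Suppose $\Sigma$ controls $v$. Then $\mathrm{Mult}_{\ell,s}(v)=H_{\ell,s}v+e$, where $\mathbb E[e\mid v]=0$ and*
$$\|\mathbb Eee^T\|\le\nu(1+\|\Sigma\|),\qquad \|\mathbb Eee^T\|_F\le\nu\|\Sigma\|_F.$$
*The expected time is $\tilde O\big(d(N+2^\ell\sqrt N\,\|\Sigma\|_F)\big)$.*

*Proof.* Consider one level $k$ and write $Y=Y_k$. Define the linear map
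$$\Delta(G)=\mathrm{diag}\big(y_i^TGy_i/a_i\big).$$
By Theorem 1(b),
$$\|\Delta(G)\|_F^2\le M^2\sum_i\|Gy_i\|^2\le2M^2\|G\|_F^2.$$
Thus $\Delta$ and its adjoint $\Delta^*(\Sigma)=\sum_i\Sigma_{ii}\,y_iy_i^T/a_i$ increase Frobenius norms by a factor of at most $2M$.

Given $v$, the variables $\xi_i,\xi_i'$ are independent, with mean one and variance at most $1/(\Gamma a_i)$. In addition,
$$v_i^2\operatorname{Var}(\xi_i'\mid v)=\frac{v_i^2(1-p_i)}{\Gamma p_i}\le\frac1\Gamma.$$
Let $P'$ be the diagonal matrix with entries $\mathbb E[v_i^2\operatorname{Var}(\xi_i'\mid v)]$. Then
$$\|P'\|\le1/\Gamma,\qquad 0\preceq Y^TP'Y\preceq\Delta^*(\Sigma)/\Gamma.\tag{8}$$
Put $\Theta=Y^T(\Sigma+P')Y$. By (8) and $\Gamma\ge2M$, we have $\|\Theta\|\le2(1+\|\Sigma\|)$ and $\|\Theta\|_F\le3\|\Sigma\|_F$.

The vector $u=H_k\,\mathrm{diag}(\xi')v$ satisfies
$$\mathbb Eu_i^2=\mathbb E(H_kv)_i^2+(H_kP'H_k)_{ii}\le y_i^T\Theta y_i.$$
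The error at this level is $(u-H_kv)+(\mathrm{diag}(\xi)-I)u$, and its two parts are uncorrelated. Its covariance is therefore $H_kP'H_k+P$, where $P$ is diagonal and $0\preceq P\preceq\Delta(\Theta)/\Gamma$. Consequently,
$$\|H_kP'H_k+P\|\le\frac{4+M^2\|\Theta\|}{\Gamma}\le\frac{6M^2}{\Gamma}(1+\|\Sigma\|),$$
$$\|H_kP'H_k+P\|_F\le\frac{4M+6M}{\Gamma}\|\Sigma\|_F.$$
Errors at different levels are independent and centered given $v$. Summing over at most $L+1$ levels proves both bounds.

Level $k$ reads at most $\Gamma(2\sum_ia_i+\operatorname{tr}\Sigma)$ points in expectation. The time bound follows from $\sum_ia_i\le2N/2^k$, $\operatorname{tr}\Sigma\le\sqrt N\|\Sigma\|_F$ and Theorem 1(c). ∎

The two norms play different roles. The operator norm limits the noise that enters each eigendirection. The Frobenius norm bounds the running time and lets the filter remove the remaining noise.

Let $n(x)$ be the number of eigenvalues of $\tilde A$ greater than $x$.

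**Theorem 3.** *For any $\theta\in[h,1]$, $\tilde O(1)$ runs of Algorithm 3 give a number $\hat n(\theta)$ that satisfies, with high probability,*
$$n(\theta+h)-\frac\varepsilon4\sqrt{n(\theta-h)+1}\ \le\ \hat n(\theta)\ \le\ n(\theta-h)+\frac\varepsilon4\sqrt{n(\theta-h)+1}.\tag{9}$$
*Conditioned on an event of high probability, the expected time is $\tilde O(Nd)$.*

*Proof.* Write $n=n(\theta-h)$.

*The filter.* On $[0,2]$ we have $0\le\psi\le1$, and $\psi(x)\le1-h^2/4$ when $|x-\theta|\ge h$. Also $\psi^{2J}\ge1/2$ on $[\theta,\theta+J^{-1/2}]$, so $\gamma\ge1/(2\sqrt J)$. Outside $(\theta-h,\theta+h)$, the function $\Phi$ is therefore within $4\sqrt J\,e^{-\Lambda/2}$ of the step at $\theta$. It follows that
$$n(\theta+h)-\varepsilon/8\le\operatorname{tr}\Phi(\tilde A)\le n+\varepsilon/8.\tag{10}$$

*The Gaussian vector.* Fix $\ell$ and $s$. Write $H=H_{\ell,s}$, $\psi=\psi(H)$, $D=H-\theta I$ and $b=2^\ell$. Note that $\|D\|\le2$. Since $H\preceq\tilde A$, at most $n$ eigenvalues of $H$ lie in $(\theta-h,\theta+h)$. Put
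$$m_t=\psi^tY_\ell g,\qquad \Psi_t=\psi^tH_\ell\psi^t.$$
For a fixed vector $x$, the variable $x^Tm_t$ is centered Gaussian with variance $x^T\Psi_tx/\Lambda$. So $(x^Tm_t)^2\le x^T\Psi_tx$ except with probability $2e^{-\Lambda/2}$.

By a union bound, with high probability $g$ is *good*: for all $t\le J$, the matrix $\Psi_t$ controls the fixed vector $m_t$, and $D\Psi_tD$ controls $Dm_t$. Condition on a good $g$.

*One step.* The iterate $v_t$ has mean $m_t$. Let $V_t$ be its covariance and put $\Sigma_t=\Psi_t+V_t$. Then $\Sigma_t$ controls $v_t$.

Let $e$ and $e'$ be the errors of the two products in the next step. They are martingale differences, and
$$u=Dv_t+e,\qquad v_{t+1}=\psi v_t-\tfrac14(De+e').$$
The vector $u$ is controlled by $D\Sigma_tD+\mathbb Eee^T$. By Theorem 2, this matrix has operator norm at most $5\|\Sigma_t\|+1$ and Frobenius norm at most $5\|\Sigma_t\|_F$. Applying Theorem 2 to both products gives
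$$\Sigma_{t+1}=\psi\Sigma_t\psi+E_t,\qquad \|E_t\|\le\nu(1+\|\Sigma_t\|),\qquad \|E_t\|_F\le\nu\|\Sigma_t\|_F,\tag{11}$$
where $E_t=\frac1{16}\big(D\,\mathbb E[ee^T]D+\mathbb E[e'e'^T]\big)$.

*Stability and time.* The matrix $V_0$ is diagonal, with entries at most $\|y_i\|^2/(\Gamma a_i)\le a_i$. Also $\|H_\ell\|_F\le\|Y_\ell\|\,\|Y_\ell\|_F\le\sqrt2M\|a\|$. Hence
$$\|\Sigma_0\|\le3,\qquad \|\Sigma_0\|_F\le6M\sqrt N/b.$$
Since $(1+\nu)^J\le5/4$, recursion (11) yields, for all $t\le J$,
$$\|\Sigma_t\|\le4,\qquad \|\Sigma_t\|_F\le8M\sqrt N/b.$$
By Theorem 2, every product takes expected time $\tilde O(Nd)$.

*Decay.* Put $f_t=\|\Sigma_t\|_F$. Evaluating the trace in an eigenbasis of $H$ gives
$$\|\psi\Sigma_t\psi\|_F^2\le\operatorname{tr}(\psi^2\Sigma_t^2)\le16n+(1-h^2/4)f_t^2.$$
Also $\|\psi\Sigma_t\psi\|_F\le f_t$ and $\nu\le h^2/24$. So (11) gives
$$f_{t+1}^2\le\|\psi\Sigma_t\psi\|_F^2+3\nu f_t^2\le16n+(1-h^2/8)f_t^2.$$
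Therefore
$$f_J^2\le128n/h^2+e^{-\Lambda/8}f_0^2\le128(n+1)/h^2.$$

*Variance.* We have $\operatorname{tr}\Psi_J\le2\operatorname{tr}\psi^{2J}\le2(n+1)$. For good $g$ this also bounds $\|m_J\|^2$. Given $g$, the two runs are independent, so $Q_{\ell,s}$ has mean $\|m_J\|^2$ and variance
$$2m_J^TV_Jm_J+\|V_J\|_F^2\le16(n+1)+f_J^2=\tilde O(n+1).$$
Over the unconditioned choice of $g$, the variable $\Lambda\|m_J\|^2$ has mean $\operatorname{tr}\Psi_J=\|\psi^JY_\ell\|_F^2$. Its variance is $2\|\Psi_J\|_F^2\le8(n+1)$.

The output of Algorithm 3 is thus the sum of two terms. The first is $(\Lambda/\gamma)\sum_{\ell,s}\omega_s\|m_J\|^2$. By (5) it has mean $\operatorname{tr}\Phi(\tilde A)$, and its variance is $\tilde O(n+1)$. The second, given any good choice of the Gaussian vectors, has mean zero and variance $\tilde O(n+1)$.

Apply Chebyshev's inequality to each term. An average of $\tilde O(1)$ runs is then within $(\varepsilon/8)\sqrt{n+1}$ of $\operatorname{tr}\Phi(\tilde A)$ with probability at least $0.9$. Let $\hat n(\theta)$ be the median of $\Lambda$ such averages. With (10), this proves (9). ∎

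**Theorem 4.** *Let $W_{ij}$ be $e^{-\|x_i-x_j\|_1}$ or $e^{-\|x_i-x_j\|_2}$, for arbitrary points in $\mathbb R^d$, and let arbitrary positive weights be given. In time $Nd\cdot\mathrm{poly}(\log N/\varepsilon)$ one can compute $\hat\lambda_1,\dots,\hat\lambda_N$ that, with probability at least $0.9$, satisfy (1) for all $j$ simultaneously.*

*Proof.* First take the $\ell_1$ kernel and assume $\|A\|\le1$. Compute $\hat n(\theta)$ at every multiple of $h$ in $[h,1]$. Let $\hat\lambda_j$ be the largest such $\theta$ with $\hat n(\theta)\ge j-\frac12$, or zero if there is none. Write $r=\lfloor\varepsilon\sqrt j\rfloor$, and note that $r+\frac12\ge\varepsilon\sqrt j/2$.

*Upper bound.* If $n(\theta-h)\le j-r-1$, then (9) gives
$$\hat n(\theta)\le j-r-1+\varepsilon\sqrt j/4<j-\tfrac12.$$
Hence $\hat\lambda_j\le\lambda_{j-r}(\tilde A)+h$.

*Lower bound.* Suppose a threshold has $n(\theta+h)\ge j+r$ but $\hat n(\theta)<j-\frac12$. Put $x=n(\theta+h)-j+\frac12$. Then $x\ge\frac12$ and $x\ge\varepsilon\sqrt j/2$, so
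$$n(\theta+h)\le j+x\le6x^2/\varepsilon^2.$$
On the other hand, (9) gives $n(\theta-h)+1>16x^2/\varepsilon^2$. Thus $n(\theta-h)\ge2n(\theta+h)$.

Let $\theta_0$ be the largest threshold with $\theta_0+h<\lambda_{j+r}(\tilde A)$. If there is none, then $\lambda_{j+r}(\tilde A)\le2h$ and there is nothing to prove. Otherwise $\theta_0\ge\lambda_{j+r}(\tilde A)-\varepsilon-2h$, because $\|\tilde A\|\le1+\varepsilon$.

Consider the thresholds $\theta_0,\theta_0-2h,\theta_0-4h,\dots$. Each one at which $\hat n<j-\frac12$ doubles a count that cannot exceed $N$. Hence
$$\hat\lambda_j\ge\theta_0-2h\lceil\log_2N\rceil=\theta_0-2\varepsilon.$$
This also holds if the thresholds run out, since $\hat\lambda_j\ge0$. By Theorem 1(a) and Weyl's inequality, we obtain (1) with additive error $O(\varepsilon)$ in place of $\varepsilon\lambda_1$.

*Unknown scale.* Scale the weights to sum to one, so that $1/N\le\lambda_1\le1$. Use the procedure above to estimate $\lambda_1$ within $0.1$. If the estimate is at most $0.4$, double the weights, which preserves $\lambda_1\le1$, and repeat. After $O(\log N)$ rounds we have $0.3\le\lambda_1\le1$. A final run with $\varepsilon$ divided by a constant gives (1).

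*Euclidean distance.* A scaled Gaussian matrix maps the points into $\ell_1^{O(\eta^{-2}\Lambda)}$ and, with high probability, preserves all pairwise distances within a factor $1\pm\eta$ [23]. Take $\eta=\varepsilon/(4\ln(N/\varepsilon))$. Treating distances below and above $2\ln(N/\varepsilon)$ separately shows that the new kernel satisfies $|W'_{ij}-W_{ij}|\le\varepsilon W_{ij}+\varepsilon/N$. Since every $w_i\le\lambda_1$, we get $\|A'-A\|\le2\varepsilon\lambda_1$. The map takes time $\tilde O(Nd)$, and we again divide $\varepsilon$ by a constant.

*Time.* The expected time spent before any high-probability event fails is $\tilde O(Nd)$. Stop the algorithm at twenty times this bound. By Markov's inequality, the total failure probability is at most $0.1$. ∎

## 5 Consequences for Spectral Clustering

For $U\in\mathbb R^{N\times K}$ with orthonormal columns, define its suboptimality in (2) as
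$$\mathrm{gap}(U)=\lambda_1+\dots+\lambda_K-\operatorname{tr}(U^TAU).$$

**Corollary.** *In the setting of Theorem 4, each of the following can be done with probability at least $2/3$.*

*(a) In time $\tilde O(Nd)$, estimate the optimum (2) within $\varepsilon K\lambda_1$, for all $K\le N$ simultaneously.*

*(b) Given $U$, estimate $\mathrm{gap}(U)$ within $\varepsilon K\lambda_1$ in time $\tilde O(Nd+NK)$.*

*Proof.* Shifting each of the first $K$ indices by at most $\varepsilon\sqrt K$ changes the sum of the eigenvalues by at most $\varepsilon\sqrt K\lambda_1$. By (1), the sum $\sum_{j\le K}\hat\lambda_j$ has error at most $2\varepsilon K\lambda_1$. Rescaling $\varepsilon$ proves (a).

For (b), scale so that $0.3\le\lambda_1\le1$. Let $v=U\zeta/\sqrt K$ for a uniform sign vector $\zeta$. Then $v$ is a unit vector, and $v^T\tilde Av\in[0,2]$ has mean $\operatorname{tr}(U^T\tilde AU)/K$. Given $v$, apply Theorem 2 with $\Sigma=vv^T$. It shows that $v^T\mathrm{Mult}_{L,1}(v)$ has mean $v^T\tilde Av$ and variance at most $\nu$. Since $\|v\|=1$, the coins in Algorithm 2 add only $\tilde O(1)$ expected reads per level, so the product costs $\tilde O(Nd)$. Average $O(\varepsilon^{-2})$ such values, and combine the result with (a) and Theorem 1(a). ∎

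For normalized SC, degrees known within a factor $1\pm\varepsilon$ suffice, since they change $A$ by $O(\varepsilon)$ in norm. Part (b) then gives a stopping rule for the method of [1]: double $R$ until the estimated gap is small. The embedding returned is certified against the exact, fully connected graph. The same test applies to landmark and nearest-neighbor methods.

## 6 Conclusion

A near-linear number of random binning evaluations determines the whole spectrum of a Laplace kernel matrix, to the accuracy (1), on every dataset and in every dimension. Heavy bins require many grids, but the three-point identity makes their contribution so low in rank that few points need to be hashed into those grids.

The result is theoretical. We have run no experiments, and the polynomial in $\log N/\varepsilon$ is large and unoptimized. We leave open whether the same running time is possible for eigenvectors, for the degrees of the kernel graph, or for the spectrum of the Gaussian kernel.
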